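# Hardness and Doubly Exponential Convergence of Vector-Valued Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz learning predicts the missing labels of a graph by making the largest differences along edges as small as possible. For real labels, the predictor is computable in polynomial time and is stable under perturbations of the labels. For vector labels, it is known to exist and to be unique, but no efficient algorithm has been found. We show that the difficulty is intrinsic, already for unweighted graphs with labels in the plane. Approximating a single prediction to constant accuracy is PosSLP-hard, so a polynomial-time algorithm would simulate exact real arithmetic and solve the sum-of-square-roots problem. Unconditionally, on instances with $n$ unlabeled vertices and a unique fixed point, the standard relaxation algorithm needs $2^{2^{\Theta(n)}}$ sweeps in the worst case. Without labels, the same algorithm reaches consensus in polynomial time in every dimension.

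## 1 Introduction

Many learning tasks come with few labels and a graph that records which examples are similar. The labels are often vectors. In image inpainting, for example, the vertices are pixels, the edges join similar patches, and the known colors must be extended to the damaged region. Class scores and embeddings lead to the same problem. The classical method minimizes the sum of squared differences along the edges (Zhu et al., 2003). It is easy to compute, but its predictions can become almost constant when labels are scarce (Nadler et al., 2009).

Lipschitz learning avoids this degeneracy by minimizing the largest difference, then the second largest, and so on (Kyng et al., 2015; El Alaoui et al., 2016). For real labels, its solution can be computed exactly in polynomial time (Lazarus et al., 1999; Kyng et al., 2015). It can also be approached by a decentralized *relaxation*, in which each vertex repeatedly moves to the middle of the range of its neighbors' values. Amir et al. (2025) proved polynomial convergence bounds for this process.

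Sheffield and Smart (2012) extended the solution concept to vector labels. Bačák et al. (2020) studied two ways of approximating it: relaxation, and $p$-Laplacian regularization with large $p$. To our knowledge, no polynomial guarantee or complexity-theoretic obstruction has been established for these methods or for any other.

This leaves a basic question: can Lipschitz learning with vector labels be carried out efficiently? We give three results in the negative direction, all for planar labels. First, approximating one prediction within an absolute constant is PosSLP-hard. Second, relaxation can take doubly exponential time under every update order, and this is sharp for cyclic orders when the fixed point is unique. Third, a doubly exponentially small change in one label can move a prediction by a constant, which forces the $p$-Laplacian method to use an exponentially large $p$. We complement these results with a dimension-free polynomial rate for graphs without labels.

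Section 2 presents the problem and the relaxation algorithm. Section 3 states the hardness results, Section 4 compares them with earlier work, and Section 5 concludes. The supplementary material contains the proofs.

## 2 Lipschitz Learning with Local Relaxation

### 2.1 Problem Setting

An *instance* is a finite, undirected, unweighted graph $G=(V,E)$ in which some vertices carry labels in $\mathbb R^m$. Every connected component contains a labeled vertex, and $n$ denotes the number of unlabeled vertices. An *extension* is a map $f:V\to\mathbb R^m$ that agrees with the labels.

We write $|\cdot|$ for the Euclidean norm and $\|f\|_\infty=\max_v|f(v)|$. To fix the scale, all labels lie in the ball $\mathcal B$ of radius $4$ around the origin. An instance is *planar* if $m=2$. This term refers to the labels and places no restriction on the graph.

### 2.2 Objective Function

The *length* of an edge $uv$ under $f$ is $|f(u)-f(v)|$. Sort these lengths in decreasing order. The *lex-minimizer* $f^\star$ is the extension whose sorted list is lexicographically smallest. It exists, is unique, and is the limit as $p\to\infty$ of the extensions $f^{(p)}$ that minimize

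$$\mathcal E_p(f)=\sum_{uv\in E}|f(u)-f(v)|^p$$

(Sheffield and Smart, 2012; Bačák et al., 2020). It is also called the tight or minimal Lipschitz extension.

For a finite family of points $Y$, let $\mathrm c(Y)$ be the center of the smallest ball containing $Y$. An extension is *$\infty$-harmonic* if

$$f(v)=\mathrm c\big(\{f(u):u\sim v\}\big)\qquad\text{for every unlabeled }v.\tag{1}$$

The lex-minimizer satisfies (1), because otherwise moving $v$ to the center would reduce the largest length at $v$. For $m\ge2$, equation (1) may have other solutions. We call an instance *unambiguous* if $f^\star$ is its only solution. All our hard instances are unambiguous, so the results apply to both solution concepts.

### 2.3 Relaxation Algorithm

**Algorithm.** Start from an extension $f_0$ with values in $\mathcal B$. At each step, select an unlabeled vertex and replace its value by the right-hand side of (1). We denote the result of $t$ steps by $f_t$. In *cyclic* relaxation, the unlabeled vertices are visited in a fixed order, and one pass through them is a *sweep*. The algorithm is also known as the iterated midrange filter.

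**Convergence without labels.** In dimension two and above, the map $\mathrm c$ is not Lipschitz. This does not by itself make relaxation slow, as the case without labels shows.

**Proposition 1 (Consensus rate).** *Let $G$ be a connected graph of diameter $D\ge1$ with no labeled vertex. Let $R_t$ be the radius of the smallest ball containing all values after $t$ sweeps of cyclic relaxation. In every dimension,*

$$R_t\le 2^{-\lfloor t/(4D^2+1)\rfloor}R_0.$$

Thus $O(D^2\log(1/\epsilon))$ sweeps give consensus within $\epsilon$. The situation changes once some values are held fixed.

## 3 Hardness with Planar Labels

### 3.1 Computational Model

Labels are rational and written in binary. A *straight-line program* starts from the integer $1$, and each instruction adds, subtracts or multiplies two earlier values. **PosSLP** asks whether the last value is positive.

Allender et al. (2009) showed that $\mathrm P^{\mathrm{PosSLP}}$ is the class of Boolean problems solvable in polynomial time with exact, unit-cost real arithmetic and rational constants. This class contains the problem of comparing a sum of square roots of integers with an integer. To our knowledge, PosSLP is not known to belong to NP.

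### 3.2 Lower and Upper Bounds

Let $e_1,e_2$ be the standard basis of the plane. Our first result concerns arbitrary algorithms.

**Theorem 1 (Hardness of prediction).** *From a straight-line program with output $N$, one can construct in polynomial time an unambiguous planar instance and a vertex $o$ such that*

$$f^\star(o)=\begin{cases}2^{-32}e_1&\text{if }N>0,\\ 0&\text{if }N\le0.\end{cases}$$

*In particular, approximating one value of the lex-minimizer, or of any $\infty$-harmonic extension, within $2^{-34}$ is PosSLP-hard.*

The accuracy is independent of the size of the instance, and we have not optimized it. For relaxation, we obtain a lower bound that needs no complexity assumption.

**Theorem 2 (Slow convergence).** *There is $c>0$ such that the following holds for all large $n$. Some unambiguous planar instance with at most $n$ unlabeled vertices, $O(n^3)$ edges and labels of $O(n)$ bits has an initial extension from which, under every update order,*

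$$\|f_t-f^\star\|_\infty\ge2^{-32}\qquad\text{for all }t\le2^{2^{cn}}.$$

The theorem covers cyclic, random and adaptively chosen orders. The next result shows that two exponentials are the correct number for cyclic orders.

**Theorem 3 (Matching upper bound).** *Fix $m$. Consider an unambiguous instance whose label coordinates have at most $\tau$ bits, and an integer $b\ge1$. From any initial extension with values in $\mathcal B$, cyclic relaxation reaches an extension within $2^{-b}$ of $f^\star$ in at most $2^{(\tau+b)2^{O(n)}}$ sweeps.*

Hence, for unambiguous planar instances with labels of polynomial bit length, the worst-case time to first reach a small constant accuracy is $2^{2^{\Theta(n)}}$.

For real labels, perturbing the labels by $\gamma$ moves every prediction by at most $\gamma$. This stability fails in the plane, with consequences for the $p$-Laplacian method.

**Proposition 2 (Instability).** *There is $c>0$ such that, for all large $n$, some graph with at most $n$ unlabeled vertices carries two unambiguous planar instances with the following properties.*

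1. *The labels differ at one vertex, by at most $2^{-2^{cn}}$, while the lex-minimizers differ by $2^{-32}$ at some vertex.*
2. *If $p\ge2$ and $\|f^{(p)}-f^\star\|_\infty\le2^{-34}$ on both instances, then $p\ge2^{cn}/38$.*

**Remark 1.** Satisfying (1) approximately is easy. Let $K=\epsilon^{-2}\ln(|E|+1)$ and $\Phi(f)=\sum_{uv\in E}\exp(K|f(u)-f(v)|^2)$. If an update moves a vertex by more than $\epsilon$, then by identity (2) below it lowers $\Phi$ by more than $e^{K\epsilon^2}-|E|=1$. Minimizing the convex function $\Phi$ over $\mathcal B^n$ to additive error $1$ therefore solves (1) up to $\epsilon$. The ellipsoid method does this in time polynomial in the input size and $1/\epsilon$. The difficulty lies in getting close to an exact solution.

### 3.3 Outline of the Construction

A vertex is unaffected by neighbors that lie strictly inside its enclosing ball. If the radii decrease along a sequence of vertices, information therefore flows in one direction, although the graph is undirected. We use this to build circuits in which two-point balls add and three-point balls square.

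Arithmetic makes the signals doubly exponentially small. A ball with two nearly coincident boundary points restores a binary signal from scale $\alpha^2$ to scale $\alpha$, so a short chain of such balls returns it to constant scale. Additional labeled neighbors confine every vertex near its intended position and exclude all other solutions of (1).

## 4 Related Work

**Real-valued Lipschitz learning.** Lazarus et al. (1999) gave a polynomial-time algorithm in the context of Richman games, and Kyng et al. (2015) developed fast algorithms for weighted graphs. Peres et al. (2009) identified the solution with the value of a tug-of-war game. Oberman (2005) used iterations of the local equation to solve the $\infty$-Laplace problem. Amir et al. (2025) and Gan (2026) studied convergence times of scalar $\ell^p$ relaxation, the former including $p=\infty$. Proposition 1 gives a vector-valued consensus bound for cyclic orders. Theorem 2 rules out a polynomial bound in the presence of vector labels.

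**Vector-valued extensions.** Sheffield and Smart (2012) proved existence and uniqueness of tight extensions on finite graphs, and observed that (1) can have several solutions. Bačák et al. (2020) related the edge-based and vertex-based definitions, and studied $p$-Laplacian limits and midrange filters. The failure of Lipschitz continuity of $\mathrm c$ is known, for instance from mobile facility location (Bereg et al., 2006). Our construction shows that this effect can be composed repeatedly inside one unweighted graph.

**Hardness of numerical problems.** Tarasov and Vyalyi (2008) reduced the comparison of arithmetic circuits to exact semidefinite feasibility. Etessami and Yannakakis (2010) proved PosSLP-hardness of approximating Nash equilibria in distance. We borrow from them the strategy of computing at a tiny scale and then amplifying the answer, as well as the distinction made in Remark 1. Computing with planar constraints also has a long history in the theory of linkages (Kapovich and Millson, 2002). Linkages have bars of prescribed lengths, whereas here the lengths are determined by the optimization.

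## 5 Conclusion

Passing from real to planar labels makes Lipschitz learning PosSLP-hard to approximate, and makes its standard algorithm doubly exponentially slow. These are worst-case results, and our instances use many distinct labels and unbounded degrees. It would be interesting to know whether one-hot labels or randomly perturbed labels are easier. We also leave open whether relaxation always converges when (1) has several solutions, and whether Proposition 1 extends to random update orders.

## References

Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., and Miltersen, P. B. (2009). On the complexity of numerical analysis. *SIAM Journal on Computing*.

Amir, G., Nazarov, F., and Peres, Y. (2025). Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411.

Bačák, M., Hertrich, J., Neumayer, S., and Steidl, G. (2020). Minimal Lipschitz and $\infty$-harmonic extensions of vector-valued functions on finite graphs. *Information and Inference*.

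Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Bereg, S., Bhattacharya, B., Kirkpatrick, D., and Segal, M. (2006). Competitive algorithms for maintaining a mobile center. *Mobile Networks and Applications*.

El Alaoui, A., Cheng, X., Ramdas, A., Wainwright, M. J., and Jordan, M. I. (2016). Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*.

Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*.

Gan, C. (2026). Consensus time for asynchronous $\ell^p$ relaxation: graph dependence. arXiv:2609.03856.

Kapovich, M. and Millson, J. J. (2002). Universality theorems for configuration spaces of planar linkages. *Topology*.

Kyng, R., Rao, A., Sachdeva, S., and Spielman, D. A. (2015). Algorithms for Lipschitz learning on graphs. *COLT*.

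Lazarus, A. J., Loeb, D. E., Propp, J. G., Stromquist, W. R., and Ullman, D. H. (1999). Combinatorial games under auction play. *Games and Economic Behavior*.

Nadler, B., Srebro, N., and Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NIPS*.

Oberman, A. M. (2005). A convergent difference scheme for the infinity Laplacian: construction of absolutely minimizing Lipschitz extensions. *Mathematics of Computation*.

Peres, Y., Schramm, O., Sheffield, S., and Wilson, D. B. (2009). Tug-of-war and the infinity Laplacian. *Journal of the American Mathematical Society*.

Sheffield, S. and Smart, C. K. (2012). Vector-valued optimal Lipschitz extensions. *Communications on Pure and Applied Mathematics*.

Tarasov, S. P. and Vyalyi, M. N. (2008). Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*.

Zhu, X., Ghahramani, Z., and Lafferty, J. (2003). Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*.

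---

# SUPPLEMENTARY MATERIAL

## A Proofs

We use the standard characterization of the smallest enclosing ball. A ball with center $c$ and radius $\rho$ that contains the points $y_i$ is the smallest one if and only if $c=\sum_iw_iy_i$ for some probability weights $w_i$ supported on points at distance $\rho$ from $c$. For such weights and every point $z$,

$$\sum_iw_i|y_i-z|^2=\rho^2+|c-z|^2.\tag{2}$$

If $\rho>0$, then every weight is at most $1/2$, because $w_i\rho=|\sum_{j\ne i}w_j(y_j-c)|\le(1-w_i)\rho$.

We also need one explicit center. If $p\ne0$, $|q|\le r$ and $p^2+q^2\ge r^2$, then the triangle with vertices $(0,\pm r)$ and $(p,q)$ has no obtuse angle. Its smallest ball is therefore its circumscribed ball, and

$$\mathrm c\big(\{(0,r),(0,-r),(p,q)\}\big)=\Big(\frac{p^2+q^2-r^2}{2p},\,0\Big).\tag{3}$$

### A.1 Proof of Proposition 1

Place the origin at the center of the smallest ball containing the initial values. All later values remain in this ball. Let $\rho_u$ be the radius computed at the most recent update of $u$.

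Consider an update of $v$ after the first sweep, with old value $z$, new value $c$, radius $\rho$ and weights $w_u$. Every neighbor $u$ has been updated since the previous update of $v$, so $|f(u)-z|\le\rho_u$. Applying (2) at $z$ and at the origin gives

$$\rho^2\le\sum_uw_u\rho_u^2,\qquad |c|^2+\rho^2=\sum_uw_u|f(u)|^2.$$

We claim that every update in sweep $j+1$ or later satisfies $|c|^2+j\rho^2\le R_0^2$. This is clear for $j=0$. For $j\ge1$, the neighbors were last updated in sweep $j$ or later, so induction gives

$$|c|^2+j\rho^2\le\sum_uw_u\big(|f(u)|^2+(j-1)\rho_u^2\big)\le R_0^2.$$

The length of an edge is at most the radius of its more recently updated endpoint. After sweep $j+1$, every edge thus has length at most $R_0/\sqrt j$, and $R_{j+1}\le DR_0/\sqrt j$. Taking $j=4D^2$ halves the radius. Since $R_t$ never increases, repeating the argument proves the result. ∎

### A.2 Proof of Theorem 1

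We define a class of circuits, realize them by graphs, and then construct an amplifier. These tools also serve for Theorem 2 and Proposition 2.

**Circuits.** A circuit is a sequence of layers of gates. Layer $j$ has a rational *tolerance* $\eta_j>0$ and a *radius*

$$r_j=\tfrac32-512(\eta_1+\dots+\eta_j).$$

Each input of a gate is a constant in $\mathbb Q^2$ or the value of a gate in an earlier layer. In the table, $r$ is the radius of the gate's layer. The vectors $e,e'\in\{\pm e_1,\pm e_2\}$ are orthogonal and may be chosen separately for each gate.

| Gate | Inputs | Points | Value |
|---|---|---|---|
| Sum | $\xi,\ \xi'$ | $re+\xi/4,\ \ -re+\xi'/4$ | $(\xi+\xi')/8$ |
| Square | $\xi=xe'$ | $\pm re',\ \ re+\xi/4$ | $x^2e/(32r)$ |
| Switch | $\xi=ue+xe'$ | $\pm re',\ \ -re'+\xi/4$ | $\xi/8$ if $x\le0$, and $0$ if $x\ge u^2$ |

When $r\ge1$ and the inputs have norm at most $1$, each value is the center of the smallest ball containing the listed points. For Sum this is immediate, and for Square it follows from (3). For Switch with $x\le0$, the ball whose diameter joins $re'$ to $-re'+\xi/4$ contains $-re'$, since $\langle\xi,e'\rangle\le0$. For Switch with $x\ge u^2$, the third point has squared norm $r^2-rx/2+(u^2+x^2)/16\le r^2$.

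A fourth gate, **Delay**, is needed only for Theorem 2. Its input is $\xi=4ae_1$ with $a>0$. It has two moving points, $xe_1$ and $(z-r)e_1$.

- The points listed for the first are $\pm re_2+\xi/4$ and the second moving point.
- The points listed for the second are $-re_1\pm re_2$ and the first moving point.

For $x,z\in[0,a]$, formula (3) shows that moving each to the center of its listed points gives

$$x\leftarrow a-\varphi(a-z),\qquad z\leftarrow\varphi(x),\qquad\text{where }\varphi(s)=s-\frac{s^2}{2(r+s)}.\tag{4}$$

The equation $z=\varphi(a-z)$ has a unique solution in $[0,a/2]$. Together with $x=a-z$, it is a fixed point of (4). The value of the gate is this $xe_1$, so $a/2\le x\le a$.

A circuit is *admissible* if the following conditions hold.

- The tolerances sum to at most $2^{-10}$. In particular, all radii lie in $[1,3/2]$.
- If a gate in layer $i$ feeds a gate in layer $j$, then $2/3\le\eta_i/\eta_j\le3/2$.
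- Every input of a gate in layer $j$ has norm at most $\eta_j$ and falls under one of the cases above.

No value exceeds the largest input of its gate in norm. The values in layer $j$ therefore also have norm at most $\eta_j$.

**The graph of a circuit.** Each unlabeled vertex $v$ will have a *nominal position* $N_v$, a tolerance $\eta_v$, and some neighbors called its *parents*. Its other unlabeled neighbors are its *children*. All vertices created for a gate in layer $j$ have tolerance $\eta_j$.

Each gate becomes an unlabeled vertex with nominal position $0$. A Delay gate has a second vertex with nominal position $-r_je_1$, and the two are parents of each other. Every other listed point is supplied by a new parent, as follows.

If the point does not depend on an earlier gate, the parent is a leaf labeled with that point. Its nominal position is the same point with any constant input replaced by zero.

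Otherwise the point has the form $P+\xi/4$, where $|P|=r_j$ and $\xi$ is the value of an earlier gate $h$. Choose $Q\in(\eta_j/4)\mathbb Z^2$ with

$$\big||Q|-(r_j+256\eta_j)\big|\le\eta_j,\qquad\big||Q-P|-(r_j+128\eta_j)\big|\le\eta_j.$$

Such a point is obtained by rounding an intersection of two circles. The circles meet because the three lengths involved lie in $[1,3/2]$. Add a *wire* of two unlabeled vertices:

- The first has nominal position $Q$. Its parents are $h$ and a leaf labeled $2Q$.
- The second has nominal position $P$. Its parents are the first wire vertex and a leaf labeled $2P-Q$. It is itself a parent of the gate.

When each wire vertex is the midpoint of its parents, their values are $Q+\xi/2$ and $P+\xi/4$, as required.

For every unlabeled $v$, the nominal positions of its parents lie on a circle around $N_v$, and this circle bounds their smallest ball. Call its radius $r_v$. The choices above ensure that every child $u$ of $v$ satisfies

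$$|N_u-N_v|=r_u\le r_v-126\eta_v,\qquad\eta_u\le\tfrac32\eta_v.\tag{5}$$

Finally, attach labeled leaves called *guards* to every unlabeled $v$. There is one guard for each point of $(\eta_v/4)\mathbb Z^2$ whose distance from $N_v$ lies in $[r_v-3\eta_v,\,r_v-2\eta_v]$. This gives $O(1/\eta_v)$ guards. For every unit vector $\omega$, rounding $N_v+(r_v-\frac52\eta_v)\omega$ to the grid gives a guard label $g$ with

$$\langle g-N_v,\omega\rangle\ge r_v-3\eta_v.\tag{6}$$

All labels lie in $\mathcal B$. Building the graph does not require evaluating the circuit.

**Lemma 1 (Realization).** *Consider the graph of an admissible circuit.*

*(a) Suppose the parents of $v$ are within $\eta_v$ of their nominal positions, and the center of their smallest ball is within $\eta_v$ of $N_v$. Then this ball contains every guard of $v$, and every child $u$ that is within $\eta_u$ of $N_u$.*

*(b) The evaluation of the circuit, with the wire values above, is the only $\infty$-harmonic extension.*

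*Proof.* For (a), the ball has radius at least $r_v-\eta_v$. Each guard is within $r_v-\eta_v$ of its center, and by (5) so is each such child. It follows that the evaluation of the circuit satisfies (1).

For uniqueness, let $f$ be any solution of (1), and put $d_v=|f(v)-N_v|$.

*Step 1: a local inequality.* Let $A\ge B\ge0$. Suppose all neighbors of $v$ have values within $r_v+B$ of $N_v$, except possibly one whose value is within $r_v+A$. We claim that

$$d_v\le3\eta_v+\frac{A+B}2.\tag{7}$$

Let $\rho$ be the radius of the smallest ball containing the neighbors' values. Applying (6) in the direction opposite to $f(v)-N_v$ gives

$$\rho\ge r_v-3\eta_v+d_v.\tag{8}$$

The exceptional neighbor has weight at most $1/2$, so (2) at $z=N_v$ gives

$$\rho^2+d_v^2\le\frac{(r_v+A)^2+(r_v+B)^2}2=\Big(r_v+\frac{A+B}2\Big)^2+\Big(\frac{A-B}2\Big)^2.$$

If $d_v\le(A-B)/2$, then (7) is immediate. Otherwise $\rho\le r_v+(A+B)/2$, and (7) follows from (8).

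*Step 2: confinement.* Let $M=\max_v(d_v-40\eta_v)$, taken over unlabeled vertices, and suppose that $M>0$. Fix $v$ and write $\eta=\eta_v$. Its labeled neighbors are within $r_v+\eta$ of $N_v$. By (5), its children are within $r_v-126\eta+M+60\eta\le r_v+M$ of $N_v$.

A wire vertex has one unlabeled parent, which is within $r_v+M+60\eta$ of $N_v$. Applying (7) with $A=M+60\eta$ and $B=M+\eta$ gives

$$d_v\le M+33.5\eta.$$

For any other vertex, the unlabeled parents are wire vertices of the same tolerance and possibly the other vertex of a Delay gate. We can therefore apply (7) with $A=M+40\eta$ and $B=M+33.5\eta$, obtaining

$$d_v\le M+39.75\eta.$$

These bounds contradict the definition of $M$. Hence $d_v\le40\eta_v$ for every $v$.

*Step 3: evaluation.* By (5) and Step 2, each child of $v$ is within $r_v-26\eta_v$ of $f(v)$. By (8), it lies strictly inside the ball of $v$. Thus $f(v)$ is the center determined by the parents and guards alone.

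Proceed through the layers in order, treating the wires of each gate before the gate. If the parents of a vertex have their intended values, part (a) shows that the guards do not matter. The vertex then has its intended value.

It remains to treat the two vertices of a Delay gate, once its wires are known. They are joined by one edge, and all their other parents and guards have fixed values. For each vertex, these fixed values have a smallest ball of radius $r$. The two centers are at distance $r+a$.

The joining edge must have positive weight at both ends. Indeed, suppose its weight is zero at one end. That vertex is then at the center of its fixed values, and the edge has length at most $r$. The radius at the other end equals either $r$ or the length of the edge, so that vertex is also at the center of its fixed values. The edge would then have length $r+a$, a contradiction.

Both radii therefore equal the length $\rho$ of the joining edge. Rescale the two systems of weights so that they agree on this edge, and consider the weighted sum of squared edge lengths as a function of the two positions. This function is strictly convex, and its gradient vanishes at the given solution. Any different pair of positions therefore makes some weighted edge longer than $\rho$. A second solution would thus have radius $\rho'>\rho$. Exchanging the two solutions gives $\rho>\rho'$, which is impossible. ∎

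**The amplifier.** Fix an even $k\ge2$ and put

$$\theta_j=\frac{2^{-11}}{(j+5)^2}.$$

Let $\omega_j=e_1$ for even $j$ and $\omega_j=e_2$ for odd $j$. Start from the constant $\alpha_0\omega_0$ with $\alpha_0=2^{-17}$. A chain of $k$ Square gates produces *references* $\alpha_j\omega_j$ for $1\le j\le k$. The $j$-th gate has its own layer, of tolerance $\theta_j$. Since the radii lie in $[1,3/2]$,

$$\alpha_{j+1}\ge\alpha_j^2/48,\qquad 0<\alpha_j\le2^{-17\cdot2^j}\le\theta_{j+1}.\tag{9}$$

Next come at most $k$ layers of tolerance $\theta_k$, which we call the *payload*. They produce a value $s_ke_1$. If the payload is empty, this value is a constant.

We then add stages $j=k-1,\dots,0$, each with five layers of tolerance $\theta_j$. In stage $j$, three Sum gates with second input zero reduce the $j$-th reference to $2^{-9}\alpha_j\omega_j$. A fourth Sum combines it with $s_{j+1}\omega_{j+1}$ and gives

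$$\xi_j=2^{-12}\alpha_j\,\omega_j+\tfrac18s_{j+1}\,\omega_{j+1}.$$

A Switch with $e=\omega_j$ and $e'=\omega_{j+1}$ turns $\xi_j$ into the output $s_j\omega_j$ of the stage. Let $o$ be the last Switch.

**Lemma 2 (Amplification).** *Suppose the payload gates satisfy the last two admissibility conditions, and either $s_k=0$ or $2^{-15}\alpha_k\le s_k\le\theta_k$. Then the circuit is admissible. The value of $o$ is $0$ in the first case and $2^{-32}e_1$ in the second.*

*Proof.* The tolerances sum to at most $6\sum_{j\ge0}\theta_j+k\theta_k\le2^{-10}$, and $\theta_j/\theta_{j+1}\le36/25$.

If $s_{j+1}=0$, the Switch returns $\xi_j/8$, so $s_j=2^{-15}\alpha_j$. If $s_{j+1}\ge2^{-15}\alpha_{j+1}$, then (9) gives $s_{j+1}/8\ge(2^{-12}\alpha_j)^2$, so $s_j=0$. Every stage therefore exchanges the two cases, and the number of stages is even. The required bounds on the inputs follow from (9). ∎

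**Simulating a program.** Given a program with $\ell\ge1$ instructions, take $k=10\ell$ and $\beta=\theta_k$.

We first build a multiplier. Given $xe'$ and $ye'$, one layer of Sum gates produces $(x+y)e'/8$, $xe'/8$ and $ye'/8$. A second layer, of radius $r$, squares these values in the directions $e$, $-e$ and $-e$. A third layer adds the first square to zero and adds the other two together. A fourth adds the two results, giving

$$\frac{(x+y)^2-x^2-y^2}{2^{17}r}\,e=\frac{xy}{2^{16}r}\,e.$$

The sign of $e$ is ours to choose. A second multiplication, by a constant of magnitude $\beta$, returns the signal to its original axis. Eight layers thus map $xe_1$ and $ye_1$ to $\pm\kappa xy\,e_1$, where $\kappa=\beta/(2^{32}rr')$ and $r'$ is the radius of the second squaring layer. Products computed in the same eight layers have the same $\kappa$.

Represent each integer of the program as $p/q$, using two values $pe_1$ and $qe_1$ with $q>0$. The initial integer $1$ has $p=q=\beta$. Eight multiplication layers and one Sum layer implement an instruction by computing

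$$\frac\kappa8\,(p_1p_2,\ q_1q_2)\qquad\text{or}\qquad\frac\kappa8\,(p_1q_2\pm p_2q_1,\ q_1q_2).$$

After the last instruction, apply a Switch with $e'=-e_1$ to the numerator. Its value is $s_ke_1$ with $s_k=\max(p,0)/8$. The payload has $9\ell+1\le k$ layers, and all its inputs and values have norm at most $\beta$.

If $N\le0$, then $s_k=0$. Suppose $N>0$, and put $\lambda=2^{-37}\beta$, so that $\kappa/8\ge\lambda$. By induction, every denominator among the first $i$ instructions satisfies $\lambda q\ge(\lambda\beta)^{2^i}$. Since $p=Nq\ge q$ for the output,

$$s_k\ge\frac q8\ge\big(2^{-59}(k+5)^{-4}\big)^{2^\ell}\ge2^{-17\cdot2^k}\ge\alpha_k.$$

Lemmas 1 and 2 now give the claimed value of $f^\star(o)$ and show that the instance is unambiguous.

The graph has $O(k)$ unlabeled vertices, each with $O(k^2)$ guards. Every label has $O(k)$ bits, because $\operatorname{lcm}(1,\dots,k+5)=2^{O(k)}$. The construction therefore takes polynomial time. ∎

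### A.3 Proof of Theorem 2

We use the amplifier with a different payload. In the layer of the reference $\alpha_ke_1$, add a second Square gate with the opposite direction, whose value is $-\alpha_ke_1$. Two Sum gates reduce this value to $-\alpha_ke_1/64$.

Feed $\alpha_ke_1$ into a Delay gate, so that $a=\alpha_k/4$, and let $xe_1$ be its value. Combine $xe_1$ and $-\alpha_ke_1/64$ in a Sum gate, which we call the *comparator*. Then apply a Switch with $e'=-e_1$. The payload produces

$$s_k=\tfrac1{64}\max\big(x-\alpha_k/64,\ 0\big).\tag{10}$$

In the evaluation of the circuit, $x\ge a/2=\alpha_k/8$, so $2^{-10}\alpha_k\le s_k\le\theta_k$. By Lemmas 1 and 2, the instance is unambiguous and $f^\star(o)=2^{-32}e_1$.

Define $f_0$ by setting $x=z=0$ in the Delay gate and evaluating every other vertex from its parents. Then $s_k=0$, so $f_0(o)=0$. We claim that, under any update order, the following statements hold at all times $t\le1/(2\alpha_k)$.

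1. The Delay vertices have values $xe_1$ and $(z-r)e_1$ with $0\le x,z\le ta^2/2\le\alpha_k/64$.
2. Each vertex strictly between the Delay gate and the payload Switch has the value it would receive from some Delay value in $[0,\alpha_k/64]\,e_1$. These vertices are the comparator and two wires, and the Delay value may differ from one vertex to another.
3. Every other vertex has its initial value.

We argue by induction on $t$. While the statements hold, Lemma 1(a) shows that each update depends only on the parents. By (4), an update of $z$ places it in $[0,x]$, and an update of $x$ places it in $[z,\,z+a^2/2]$. This preserves the first statement. The second is preserved because each of those vertices is a fixed affine function of its one varying parent. By (10), the payload Switch returns zero whenever it is updated. All remaining vertices have unchanged parents, which preserves the third statement.

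Consequently $f_t(o)=0$ for all $t\le1/(2\alpha_k)$. By (9), this range includes all $t\le2^{2^k}$. The graph has at most $Ck$ unlabeled vertices for an absolute constant $C$, and the bounds on edges and bit lengths are as in Section A.2. Taking the largest even $k\le n/C$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Rescale so that $\mathcal B$ has diameter $1$, which changes $\tau$ and $b$ by constants. All iterates take values in $\mathcal B$. We first show that some sweep moves the vertices very little.

**Lemma 3.** *Among any $T$ consecutive sweeps, there is one in which the squared displacements sum to at most $16n^3T^{-2^{1-n}}$.*

*Proof.* For an unlabeled vertex $u$, let $a_u\in[0,1]$ be the largest squared length of an edge at $u$. Let $S_i$ be the sum of the $i$ largest of these $n$ numbers.

Consider an update of $v$ with displacement $\delta$ and radius $\rho$, and use primes for the new values. We have $a_v'=\rho^2$, and $a_v\ge\rho^2+\delta^2$ by (2). Every other unlabeled vertex satisfies

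$$a_u'\le\max(a_u,\rho^2),\qquad a_u'\le a_u+2\delta.$$

Define the *class* of the update as $j=1+\#\{u:a_u'>\rho^2\}$. The vertices counted here satisfy $a_u'\le a_u$. Hence $S_i$ does not increase for $i<j$, and $S_j$ decreases by at least $\delta^2$. For $i>j$, the sum $S_i$ increases by at most $2n\delta$.

There are $U=nT$ updates. Let $B_j\in[0,1]$ be the sum of $\delta^2$ over updates of class at most $j$, divided by $U$, and put $B_0=0$. By Cauchy–Schwarz, the displacements of class less than $j$ sum to at most $U\sqrt{B_{j-1}}$. Since $0\le S_j\le n$, summing the changes of $S_j$ gives

$$U(B_j-B_{j-1})\le n+2nU\sqrt{B_{j-1}}.$$

Thus $B_j\le n/U+3n\sqrt{B_{j-1}}$, and induction yields $B_j\le16n^2U^{-2^{1-j}}$. The average over sweeps of the sum of squared displacements is $nB_n$, which proves the lemma. ∎

It remains to convert a small displacement into a small distance from $f^\star$. Let $\Gamma$ be the set of $\gamma\in\mathbb R$ for which there are extensions $f,f',g$ with values in $\mathcal B$ such that

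- one sweep maps $f$ to $f'$, and $\sum_v|f'(v)-f(v)|^2\le\gamma$;
- $g$ satisfies (1), and $\|f-g\|_\infty\ge2^{-b}$.

If $\Gamma$ is empty, the initial extension is already close enough. Otherwise, compactness and continuity of $\mathrm c$ give $\Gamma=[\gamma_0,\infty)$. Moreover $\gamma_0>0$, because $f'=f$ implies that $f$ satisfies (1), and hence that $f=g$.

The relation $x=\mathrm c(Y)$ is expressed by

$$\forall z\in\mathbb R^m:\quad\bigvee_{y\in Y}\ \bigwedge_{y'\in Y}\ |x-y'|^2\le|z-y|^2.$$

A conjunction of such relations can share the variable $z$. The set $\Gamma$ is therefore defined by a formula with one free variable, a block of $3nm$ existential variables and a block of $m$ universal variables. Its polynomials have degree at most two. After clearing denominators, their coefficients have $O(\tau+b)$ bits.

We apply quantifier elimination in the following form (Basu et al., 2006, Theorem 14.16). Consider a formula with one free variable, two quantifier blocks of sizes $k_1$ and $k_2$, and integer polynomials of degree at most two with $\sigma$-bit coefficients. It is equivalent to a quantifier-free formula whose integer polynomials have coefficients of $\sigma2^{O(k_1k_2)}$ bits.

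The boundary point $\gamma_0$ is a positive root of one of the resulting nonzero polynomials. For fixed $m$, Cauchy's root bound gives

$$\gamma_0\ge2^{-(\tau+b)2^{O(n)}}.$$

Take $T=\lceil(32n^3/\gamma_0)^{2^{n-1}}\rceil$, which is at most $2^{(\tau+b)2^{O(n)}}$. By Lemma 3, one of the first $T$ sweeps has total squared displacement less than $\gamma_0$. By the definition of $\Gamma$, that sweep starts within $2^{-b}$ of $f^\star$. ∎

### A.5 Proof of Proposition 2

Use the amplifier with an empty payload and an even $k=\Theta(n)$, chosen so that there are at most $n$ unlabeled vertices. Let $\gamma=2^{-2^k}$. For large $k$, we have $2^{-15}\alpha_k\le\gamma\le\theta_k$.

Take the constant $s_k$ equal to $0$ in the first instance and to $\gamma$ in the second. The instances differ in the label of one leaf, by $\gamma/4$. By Lemmas 1 and 2, both are unambiguous, and their lex-minimizers differ by $2^{-32}$ at $o$. This proves the first claim.

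Let $f$ and $f'$ minimize $\mathcal E_p$ on the two instances. Both take values in $\mathcal B$, because projection onto $\mathcal B$ lengthens no edge and the minimizers are unique. Changing the one label alters the energy of any such extension by at most $p8^{p-1}\gamma$. If $\tilde f$ is obtained from $f'$ by restoring the first label, then

$$\mathcal E_p(\tilde f)\le\mathcal E_p(f)+2p8^{p-1}\gamma.$$

For $p\ge2$ and Euclidean vectors $x,y$, Clarkson's inequality states that

$$\Big|\frac{x+y}2\Big|^p+\Big|\frac{x-y}2\Big|^p\le\frac{|x|^p+|y|^p}2.$$

Summing over the edges and using $\mathcal E_p((f+\tilde f)/2)\ge\mathcal E_p(f)$ gives

$$\mathcal E_p\big((f-\tilde f)/2\big)\le p8^{p-1}\gamma.$$

The vertex $o$ is adjacent to a guard, where $f-\tilde f$ vanishes. Keeping only this edge, we obtain

$$|f(o)-f'(o)|\le16(p\gamma)^{1/p}\le32\gamma^{1/p}.$$

If both minimizers are within $2^{-34}$ of their lex-minimizers, the left-hand side is at least $2^{-33}$. Hence $\gamma^{1/p}\ge2^{-38}$, which means $p\ge2^k/38$. ∎
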